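\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\trans}{\mathrm{T}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\title{Minimax rates for varying coefficient models with linear non-Markov trajectories, informative observation times and unmodeled nonanticipating dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse intensity weighting corrects a varying coefficient model for visits that depend on recorded outcomes. It does not correct for dropout that depends on the unobserved outcome trajectory. We determine how accurately the coefficients of baseline covariates can be estimated when such dropout is left unmodeled. The dropout time is recorded. Its conditional density may be any function of the past of the error-free trajectory that has a bounded second moment, but dropout may not react to visits or measurement errors. Visits follow a proportional intensity model. The $(L-1)$th derivative of the trajectory is a martingale plus a drift that is linear in the entire past, through an unknown kernel with $s\ge\max(4,L)$ derivatives. The trajectory thus need not be Markov or Gaussian. Under boundedness and nondegeneracy conditions, we prove that the minimax rate for $n$ subjects with of the order of $m$ visits each is
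\[
(nm^2)^{-s/\{2L(2s+1)\}}+(nm)^{-1/(4L)}+n^{-1/2},
\]
with no logarithmic factors. Smoother trajectories make the problem harder, and the parametric rate requires of the order of $n^{2L-1}$ visits per subject. The rate is attained by an instrumental variable spline estimator built from inverse intensity weighted pairs of visits.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a longitudinal study of a progressive disease, the disease affects both when subjects are seen and whether they stay. A participant in a study of Alzheimer's disease who obtains a poor cognitive score may be recalled early. A participant who declines between two visits may leave the study. The first mechanism acts through a value that the analyst has recorded. The second acts through a part of the trajectory that nobody measured, and it can distort the estimated effect of every covariate.

\citet{gu2026} treated the first mechanism in the varying coefficient model. They combined the inverse intensity weights of \citet{lin2004} with regression splines, and proved asymptotic normality and the rate $n^{-p/(2p+1)}$ for coefficients with $p$ derivatives. Their theory requires the conditional density of the follow-up time to depend on covariates only. They close by raising the problem of outcome-related dropout, and suggest a second set of weights from a Cox model for dropout given the recorded history. \citet{stefan2025} developed such weights for parametric mean models. These weights do not address dropout driven by the trajectory itself, because ignorability given a continuous history does not imply ignorability given its values at visits \citep{zhang2011}.

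Two approaches to the latter kind of dropout are well established. Joint models specify both the random effects and the dropout hazard \citep{wulfsohn1997,henderson2000,zeng2005}. Linear increments models leave dropout unspecified and assume that the expected change in the outcome is linear in the past \citep{diggle2007,aalen2010}. They were developed for a common grid of visits, with dropout unrelated to the innovation since the last visit, and measurement error is a known difficulty for them \citep{seaman2016}. The closest rate theory that we know is that of \citet{aue2026}. They estimate the drift and diffusion coefficients of a sparsely sampled Gauss--Markov process with outcome-dependent dropout, at rates optimal up to logarithmic factors, using a likelihood built from Gaussian transition densities. In our problem the process is not Markov, and the dropout mechanism does not factor out of the likelihood.

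In this article, we find the minimax rate for the coefficients of baseline covariates when a recorded dropout time depends in an unspecified way on the past of the error-free trajectory. We assume that the $(L-1)$th derivative of the trajectory has linear increments, with an unknown memory kernel that has $s\ge\max(4,L)$ derivatives. This is a nonparametric class of covariance structures. Under Assumptions \ref{a:ident}--\ref{a:int} below, with $n$ subjects and a visit intensity of order $m\ge1$, the rate is
\begin{equation}\label{eq:rate}
r=r_{n,m}=(nm^2)^{-s/\{2L(2s+1)\}}+(nm)^{-1/(4L)}+n^{-1/2},
\end{equation}
both at a point and in $L^2$. For sparse data, \eqref{eq:rate} is the $2L$th root of the usual nonparametric rate $n^{-s/(2s+1)}$. The rate of \citet{gu2026} is then unattainable, however smooth the coefficients are. As $m$ grows there are two phase transitions, in place of the single one known for functional data without dropout \citep{cai2011,zhang2016}.

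The estimator learns the dynamics from the subjects still under follow-up and uses them to propagate the mean of the whole cohort. This principle comes from the linear increments literature. We also borrow lagged measurements as instruments \citep{griliches1986}, local averaging against noise \citep{jacod2009}, and the deletion of same-visit products \citep{yao2005}. The new point in the upper bound is the use of two resolutions, a coarse one for the instruments and a much finer one next to the dropout time. The new point in the lower bound is a two-stage dropout mechanism. It ensures that the two hypotheses can be told apart only through the interaction of an early visit with a visit just before dropout.

Section \ref{sec:setup} describes the model and Section \ref{sec:est} the estimator. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses their limits. The proofs are in the Supplementary material at the end of the article.

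\section{Preliminary setup}\label{sec:setup}

\subsection{Data and outcome model}

We have $n$ independent and identically distributed subjects, and omit the subject index $i$ when possible. The study period is scaled to $[0,1]$. Each subject has baseline covariates $X\in\mathbb R^d$ with $X_1=1$, and a follow-up time $C\in(0,1]$, where $C=1$ means completion. We observe $X$, $C$, the visit times $t_1<t_2<\cdots$ in $[0,C]$, and the outcomes
\begin{equation}\label{eq:vcm}
Y_j=Z(t_j)+\epsilon_j,\qquad Z(t)=\beta(t)^\trans X+b(t),\qquad E\{b(t)\mid X\}=0 .
\end{equation}
The error-free trajectory $Z$ is defined on all of $[0,1]$, so the target $\beta$ describes the whole cohort. Let $N(t)$ count the visits, and put $R(t)=\ind(C\ge t)$ and $[d]=\{1,\dots,d\}$.

Fix an integer $L\ge1$ and suppose that $Z$ has $L-1$ continuous derivatives. Write
\[
U=Z^{(L-1)},\qquad V(t)=\{X^\trans,Z(t),\dots,Z^{(L-1)}(t)\}^\trans .
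\]
Let $T=\{(t,u):0\le u\le t\le1\}$. For a pair $\theta=(a,\kappa)$ of functions $a:[0,1]\to\mathbb R^{d+L}$ and $\kappa:T\to\mathbb R$, define
\[
D_\theta(t)=a(t)^\trans V(0)+\int_0^t\kappa(t,u)\,dU(u),\qquad \|\theta\|^2=\|a\|^2+\|\kappa\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm. Let $(\mathcal F_t)$ be a filtration to which $V$ is adapted. The leading case is the natural filtration of $V$. Our model for the trajectory is
\begin{equation}\label{eq:dyn}
dU(t)=D_{\theta_0}(t)\,dt+dM(t),
\end{equation}
where $\theta_0=(a_0,\kappa_0)$ is unknown and $M$ is a continuous $\mathcal F_t$-martingale of unknown law with $M(0)=0$. We call $\kappa_0$ the memory kernel. Volterra representations of this kind go back to \citet{hitsuda1968}.

\begin{remark}\label{rem:scope}
By Taylor's formula, each $Z^{(l)}(t)$ with $l<L$ equals $D_\theta(t)$ for a polynomial $\theta$. Hence \eqref{eq:dyn} contains linear stochastic differential equations of order $L$, such as Ornstein--Uhlenbeck and half-integer Mat\'ern processes.

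It also contains non-Markov processes with infinitely many unknown principal components. Let $\beta$ be smooth and let $b=b_1+b_2$, with $X$, $b_1$ and $b_2$ independent. Here $b_1$ is $(L-1)$-fold integrated Brownian motion with independent standard normal initial values, and $b_2$ is a centered Gaussian process with an arbitrary smooth covariance function. Put $\alpha=X^\trans\beta^{(L)}+b_2^{(L)}$. Let $c(t)^\trans V(0)$ and $\Gamma(t,u)$ be the mean and covariance of $\alpha$ given $V(0)$. By the innovations theorem \citep{kailath1968}, $U-U(0)-\int_0^\cdot E\{\alpha(t)\mid\mathcal F_t\}dt$ is a Brownian motion in the natural filtration. The normal equations for this conditional mean give \eqref{eq:dyn} with
\[
\kappa_0(t,u)=\Gamma(t,u)-t\int_0^1\kappa_0(t,tx)\Gamma(tx,u)\,dx,\qquad a_0(t)=c(t)-\int_0^t\kappa_0(t,u)c(u)\,du .
\]
At $u=ty$, the first equation is a Fredholm equation of the second kind whose kernel is nonnegative definite and smooth in $t$. Hence $\theta_0$ is smooth.
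\end{remark}

\subsection{Observation times and dropout}

Let $\mathcal G_t$ be generated by $X$, $C$, the whole path of $Z$, and the visits and outcomes up to time $t$. Let $g(t)$ be a prespecified vector of predictable functions of $X$ and of the visits and outcomes before $t$.

\begin{assumption}\label{a:ident}
(i) The $\mathcal G_t$-intensity of $N$ is $mR(t)\lambda_0(t)\exp\{\gamma^\trans g(t)\}$, where $m\ge1$ is a known scale and $\lambda_0$ and $\gamma$ are unknown. At each visit, $E(\epsilon_j\mid\mathcal G_{t_j-})=0$.

(ii) Given $\mathcal F_1$, the follow-up time has a density $f(t)$ on $(0,1)$ and places its remaining mass at $1$. The process $f$ is progressively measurable with respect to $(\mathcal F_t)$.
\end{assumption}

Part (i) is the proportional intensity model of \citet{gu2026}, stated conditionally on the whole trajectory and on $C$. It excludes dropout that reacts to the visits or to the measurement errors. The scale $m$ may vary with $n$, and bounded $m$ is the sparse case. Part (ii) says that dropout does not anticipate the future. The hazard may depend on the current unobserved value of $Z$, on its recent change, or on any other feature of its past. We never model or estimate $f$.

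\section{Estimation procedure}\label{sec:est}

We estimate the weights, then the dynamics, and then the coefficients. The procedure uses the smoothness index $s$ and the bound $K$ of Section \ref{sec:theory}. With $r$ as in \eqref{eq:rate} and a small constant $\varepsilon>0$, the tuning parameters are
\begin{equation}\label{eq:tuning}
J=\lceil r^{-1/s}\rceil,\qquad \eta=\varepsilon/J,\qquad \delta=r^2 .
\end{equation}
We write $\Pn$ for the average over subjects.

\subsection{Estimation of weights}

Let $S^{(0)}(t;\gamma)=\sum_iR_i(t)\exp\{\gamma^\trans g_i(t)\}$. Following \citet{andersen1982}, let $\widehat\gamma$ maximize
\[
\mathcal L_n(\gamma)=\frac1{nm}\sum_{i=1}^n\int_0^1\{\gamma^\trans g_i(t)-\log S^{(0)}(t;\gamma)\}\,dN_i(t)
\]
over $|\gamma|\le K$. Divide $[0,1]$ into $\lceil(nm)^{1/3}\rceil$ equal bins. On a bin $I$, let $\widehat\lambda_0$ be the larger of $1/K$ and $|I|^{-1}\sum_i\int_I\{mS^{(0)}(t;\widehat\gamma)\}^{-1}dN_i(t)$.

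The weight of a visit is $\widehat w_j=m^{-1}\exp\{-\widehat\gamma^\trans g(t_j)\}$. As in \citet{buzkova2007}, it omits the baseline intensity. Weighted outcomes therefore estimate $Z^*=\lambda_0Z$, whose coefficient is $\beta^*=\lambda_0\beta$. Lemma \ref{l:closure} shows that $Z^*$ again satisfies \eqref{eq:dyn}. In the rest of this section, $U$, $V$, $D_\theta$, $M$ and $\theta_0$ are those of $Z^*$.

We need quadratic functionals of $(X,Z^*)$. Let $\mathbb I$ be the disjoint union of $[d]$ and $[0,1]$, with counting measure on the first part and Lebesgue measure on the second. Let $\bZ$ be the function on $\mathbb I$ that equals $X$ on $[d]$ and $Z^*$ on $[0,1]$. Consider a function $k$ on $\mathbb I^2$ that vanishes when a time argument exceeds $C$, and put
\[
Q(k)=\iint k(x,y)\bZ(x)\bZ(y)\,dx\,dy .
\]
To estimate it, take the signed measure with mass $X_l$ at each $l\in[d]$ and mass $\widehat w_jY_j$ at each $t_j$. Define $\widehat Q(k)$ as the integral of $k$ against the product of this measure with itself, omitting the same-visit points $(t_j,t_j)$.

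\subsection{Estimation of the dynamics}

Let $\mathcal S_J$ consist of the pairs $(a,\kappa)$ in which $a$ is a vector of splines and $\kappa$ is the restriction to $T$ of a tensor product spline. All splines have order $s+2$ and simple knots at the multiples of $1/J$.

Fix a nondecreasing $C^\infty$ function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$. For $h>0$, put $\rho_h(t)=\rho(t/h)$ and $\omega_h(t)=\rho_h(t-h)\rho_h(1-h-t)$. For $\theta\in\mathcal S_J$, define the smoothed drift
\[
D^h_\theta(t)=\omega_h(t)\Big\{a(t)^\trans\int\rho_h'(u)V(u)\,du+\int\kappa(t,u)\rho_h(u)\rho_h(t-u)\,dU(u)\Big\}.
\]
It is $\mathcal F_t$-measurable and vanishes outside $(h,1-h)$. Integration by parts gives $D_\theta^h(t)=\int\ell_\theta^h(t,x)\bZ(x)\,dx$. Here $\ell^h_\theta(t,l)=\omega_h(t)a_l(t)$ for $l\in[d]$, and for a time $u$,
\[
\ell_\theta^h(t,u)=\omega_h(t)\Big[\sum_{l=0}^{L-1}(-1)^la_{d+1+l}(t)\rho_h^{(l+1)}(u)+(-1)^L\partial_u^L\{\kappa(t,u)\rho_h(u)\rho_h(t-u)\}\Big],
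\]
which is zero for $u\ge t$.

We replace the at-risk indicator by $\chi(t)=\rho_\delta(C-t)$. We use the coarse drift $D_\phi^\eta$ as an instrument and the fine drift $D_\theta^\delta$ as a regressor. For $\phi,\theta\in\mathcal S_J$, define
\[
k_\phi(x,t)=(-1)^L\partial_t^L\{\chi(t)\ell_\phi^\eta(t,x)\},\qquad
k_{\phi,\theta}(x,y)=\int_0^1\chi(t)\ell_\phi^\eta(t,x)\ell_\theta^\delta(t,y)\,dt,
\]
with $k_\phi(x,l)=0$ for $l\in[d]$. Then
\begin{equation}\label{eq:Q}
Q(k_\phi)=\int_0^1\chi D_\phi^\eta\,dU,\qquad Q(k_{\phi,\theta})=\int_0^1\chi D_\phi^\eta D_\theta^\delta\,dt .
\end{equation}
The first integrand is differentiable in $t$, so that integral is defined pathwise. Model \eqref{eq:dyn} suggests defining $\widehat\theta=(\widehat a,\widehat\kappa)\in\mathcal S_J$ by the square linear system
\begin{equation}\label{eq:ee}
\Pn\widehat Q(k_{\phi,\widehat\theta})=\Pn\widehat Q(k_\phi)\qquad\text{for all }\phi\in\mathcal S_J .
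\end{equation}

\subsection{Estimation of varying coefficients}

Let $\Pi=E\{V(0)X^\trans\}\{E(XX^\trans)\}^{-1}$. Its last $L$ rows contain $\beta^*$ and its first $L-1$ derivatives at zero. Multiplying \eqref{eq:dyn} by $X$ and taking expectations shows that $q=(\beta^*)^{(L)}$ exists and solves
\begin{equation}\label{eq:volterra}
q(t)=\Pi^\trans a_0(t)+\int_0^t\kappa_0(t,u)q(u)\,du .
\end{equation}
Let $\widehat V$ consist of $X$ and the sums $(-1)^l\sum_j\rho_\delta^{(l+1)}(t_j)\widehat w_jY_j$ for $l=0,\dots,L-1$. Set
\[
\widehat\Pi=\Pn\{\ind(C>\delta)\widehat VX^\trans\}\{\Pn(XX^\trans)\}^{-1}.
\]
Let $\widehat q$ solve \eqref{eq:volterra} with $(\widehat\Pi,\widehat a,\widehat\kappa)$ in place of $(\Pi,a_0,\kappa_0)$. Let $\widehat\beta^*$ be the $L$-fold integral of $\widehat q$ with initial values given by the last $L$ rows of $\widehat\Pi$. Our estimator is
\[
\widehat\beta(t)=\widehat\beta^*(t)/\widehat\lambda_0(t).
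\]
If \eqref{eq:ee} or $\Pn(XX^\trans)$ is singular, we set $\widehat\beta=0$.

\section{Asymptotic properties and optimality}\label{sec:theory}

\subsection{Regularity conditions and convergence rate}

The conditions below refer to the original trajectory $Z$. They involve an integer $s\ge1$ and a constant $K$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of total order at most $s$.

\begin{assumption}\label{a:traj}
Models \eqref{eq:vcm} and \eqref{eq:dyn} hold, with $E|V(0)|^8\le K$ and $d\langle M\rangle(t)\le K\,dt$. Moreover, $\|a_0\|_{C^s}\le K$, and $\kappa_0$ extends to $[0,1]^2$ with $\|\kappa_0\|_{C^s}\le K$.
\end{assumption}

\begin{assumption}\label{a:drop}
For all $t$, $E\{f(t)^2\}\le K$. For all $a\in\mathbb R^{d+L}$ and $\varphi\in L^2[0,1]$,
\begin{equation}\label{eq:nondeg}
E\Big[\ind(C=1)\Big\{a^\trans V(0)+\int_0^1\varphi\,dU\Big\}^2\Big]\ge K^{-1}(|a|^2+\|\varphi\|^2).
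\end{equation}
\end{assumption}

\begin{assumption}\label{a:int}
The quantities $|\gamma|$, $|g|$, $\|\lambda_0\|_{C^{s+L}}$, $1/\lambda_0$ and $E(\epsilon_j^2\mid\mathcal G_{t_j-})$ are at most $K$. The eigenvalues of $\int_0^1\var\{g(t)\mid C\ge t\}\,dt$ are at least $1/K$.
\end{assumption}

Condition \eqref{eq:nondeg} asks that the completers vary in every linear direction. It makes $L$ the exact order of the trajectory, so the classes for different $L$ are not nested. It does not ask that every trajectory have a positive chance of completion. Indeed, a normal variable $G$ with $EG^2=1$ has density at most one on $[-1/2,1/2]$. Hence $P(|G|\le p/4)\le p/2$ for $p\le1$. It follows that, for every normal $G$ and every event $\mathcal A$,
\begin{equation}\label{eq:smallball}
E(G^2\ind_{\mathcal A})\ge P(\mathcal A)^3E(G^2)/32 .
\end{equation}
So if $Z$ is Gaussian given $X$, it suffices that \eqref{eq:nondeg} hold without the indicator and that $P(C=1\mid X)$ be bounded away from zero, after enlarging $K$.

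Let $\mathcal P_m=\mathcal P_m(L,s,K)$ be the class of models that satisfy Assumptions \ref{a:ident}--\ref{a:int}.

\begin{theorem}\label{t:upper}
Let $s\ge\max(4,L)$. If the constant $\varepsilon$ in \eqref{eq:tuning} is small enough, depending only on $d$, $L$, $s$, $K$ and $\rho$, then
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{m\ge1}\ \sup_{P\in\mathcal P_m}\ \sup_{t\in[0,1]}
P\big\{|\widehat\beta(t)-\beta(t)|+\|\widehat\beta-\beta\|>A\,r_{n,m}\big\}=0 .
\]
\end{theorem}

\begin{remark}
The rate comes from the following balance. Dropout can select on the martingale increment over the last $\delta$ units of time, which causes a bias of order $\delta^{1/2}$. The sieve adds a bias of order $J^{-s}$. The variance is at most of order $n^{-1}(1+J^{2L}/m)(1+\delta^{1-2L}/m)$. Its two factors are the costs of measuring the instrument and of measuring $U$ just before dropout.
\end{remark}

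\subsection{Lower bound and phase transitions}

Fix a bounded distribution for $X$ with $E(XX^\trans)$ nonsingular. Define a reference model $P_0$ as follows. The trajectory $Z$ is $(L-1)$-fold integrated Brownian motion with independent standard normal initial values, and is independent of $X$. There is no dropout, $\gamma=0$, $\lambda_0=1$, and the errors are independent standard normal.

\begin{theorem}\label{t:lower}
Let $L,s\ge1$, $j\in[d]$ and $t_0\in(0,1]$. Suppose that, uniformly in $m$, $g$ is bounded and the eigenvalues of $\int_0^{t_0/4}\var\{g(t)\}\,dt$ under $P_0$ are bounded away from zero. Then there are constants $K_0$ and $c>0$ such that, for all $K\ge K_0$ and all $n,m\ge1$,
\[
\inf_{\widetilde\beta_j}\ \sup_{P\in\mathcal P_m}P\big\{|\widetilde\beta_j(t_0)-\beta_j(t_0)|\ge c\,r_{n,m}\big\}\ge\frac14 ,
\]
where the infimum is over all estimators. The same holds for the loss $\|\widetilde\beta_j-\beta_j\|$. Both bounds hold already in the submodel where $\gamma=0$, $\lambda_0=1$, the errors are independent standard normal, $b$ is Gaussian and independent of $X$, and $(\mathcal F_t)$ is the natural filtration.
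\end{theorem}

The condition on $g$ serves only to place our examples within Assumption \ref{a:int}. It holds, for instance, if $g(t)$ is the hyperbolic tangent of the last recorded outcome, set to zero before the first visit.

\begin{remark}
Under the conditions of both theorems, the minimax rate is
\[
r_{n,m}\asymp
\begin{cases}
(nm^2)^{-s/\{2L(2s+1)\}}, & 1\le m\le n^{1/(2s-1)},\\
(nm)^{-1/(4L)}, & n^{1/(2s-1)}\le m\le n^{2L-1},\\
n^{-1/2}, & m\ge n^{2L-1}.
\end{cases}
\]
In the last two regimes, the lower bound is proved with a known covariance function. Not knowing the memory kernel therefore costs nothing there. For comparison, with independent observation times, no dropout and $p$ times differentiable curves, the rate for the mean is $(nm)^{-p/(2p+1)}+n^{-1/2}$ \citep{cai2011}. In that setting smoothness lowers the number of visits needed for the parametric rate. Here it raises that number, because dropout can select on a high derivative of the trajectory, which noisy visits barely reveal.
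\end{remark}

\begin{remark}
The coefficients used to prove Theorem \ref{t:lower} are small multiples of one fixed $C^\infty$ function. Further smoothness assumptions on $\beta$ therefore cannot restore the rate of \citet{gu2026}. The theorem applies to each covariate effect as well as to the intercept.
\end{remark}

\section{Discussion}\label{sec:disc}

When trajectories have linear increments with smooth memory, varying coefficients can be estimated at a polynomial rate without a model for nonanticipating dropout. Theorems \ref{t:upper} and \ref{t:lower} give the exact order of the error for every visit frequency. Any method with a faster guarantee must restrict the dropout mechanism or the trajectories further.

Several questions remain. The condition $s\ge\max(4,L)$ is used only in the upper bound, and we do not know whether \eqref{eq:rate} is attainable for rougher kernels. The estimator is tuned with $L$, $s$ and $K$, and we have not studied adaptation, limiting distributions or finite-sample behavior. We do not cover time-dependent covariates, unrecorded dropout times, or dropout that also reacts to recorded values. For the last of these, if the cause of dropout is recorded, one could try to combine \eqref{eq:ee} with the weights suggested by \citet{gu2026}. Finally, our target presumes that the outcome continues after follow-up ends. This suits withdrawal from a study, while for death it describes a hypothetical cohort.

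\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S.1\quad Preliminary results}

We write $\|\cdot\|_p$ for the $L^p(P)$ norm of a random variable. Constants in $\lesssim$ do not depend on $n$, $m$, $t$ or $P\in\mathcal P_m$. Likewise, $O_p$ statements are uniform in $m$, $t$ and $P$.

Put $\Xi=1+\sup_t|V(t)|$. Integration by parts gives $|D_{\theta_0}(t)|\lesssim\sup_{u\le t}|V(u)|$. Gronwall's inequality then gives $\Xi\lesssim1+|V(0)|+\sup_t|M(t)|$. By the Burkholder--Davis--Gundy inequality, for deterministic $\varphi$,
\begin{equation}\label{s:mom}
\|\Xi\|_8\lesssim1,\qquad\Big\|\int\varphi\,dU\Big\|_8\lesssim\|\varphi\|,\qquad\|V(t)-V(u)\|_8\lesssim|t-u|^{1/2}.
\end{equation}
If $F\ge0$ is $\mathcal F_1$-measurable and $0\le t\le1-\delta$, then
\begin{equation}\label{s:window}
E\{F\,\ind(t<C<t+\delta)\}=\int_t^{t+\delta}E\{Ff(v)\}\,dv\lesssim\delta\|F\|_2 .
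\end{equation}
Taking $\varphi=0$ in \eqref{eq:nondeg} shows that $P(C=1)\ge1/K$ and that the eigenvalues of $E(XX^\trans)$ are at least $1/K$.

\begin{lemma}\label{l:closure}
The trajectory $Z^*=\lambda_0Z$ satisfies Assumptions \ref{a:traj} and \ref{a:drop}, with $K$ replaced by a constant that depends only on $d$, $L$, $s$ and $K$.
\end{lemma}

\begin{proof}
Stars denote quantities built from $Z^*$. The vectors $V(0)$ and $V^*(0)$ are bounded linear functions of each other. Apply Leibniz's rule to $Z^*=\lambda_0Z$ and to $Z=Z^*/\lambda_0$, and use Taylor's formula as in Remark \ref{rem:scope}. This gives
\[
dU^*=\lambda_0\,dU+D_{\theta_1}\,dt,\qquad dU=\lambda_0^{-1}\,dU^*+D^*_{\theta_2}\,dt,
\]
with $\theta_1$ and $\theta_2=(a_2,\kappa_2)$ bounded in $C^s$. The first identity gives $dU^*=D_\theta\,dt+\lambda_0\,dM$, where $\theta=(a,\kappa)=\lambda_0(t)\theta_0+\theta_1$. The second converts $D_\theta$ into $D^*_{\theta^*}$, where
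\[
\kappa^*(t,u)=\kappa(t,u)/\lambda_0(u)+\int_u^t\kappa(t,v)\kappa_2(v,u)\,dv
\]
and $a^*(t)$ is a bounded linear transform of $a(t)$ plus $\int_0^t\kappa(t,v)a_2(v)\,dv$. Both are bounded in $C^s$, which proves Assumption \ref{a:traj}.

For \eqref{eq:nondeg}, equip the product of $\mathbb R^d$ and the Sobolev space $H^L[0,1]$ with the norm $\{|V(0)|^2+\|Z^{(L)}\|^2\}^{1/2}$. The functional $(X,Z)\mapsto a^\trans V(0)+\int\varphi\,dU$ has dual norm $(|a|^2+\|\varphi\|^2)^{1/2}$. Multiplication by $\lambda_0$ is bounded on $H^L$ and has a bounded inverse. Rewriting a starred functional as an unstarred one therefore changes this norm by a bounded factor.
\end{proof}

\begin{lemma}\label{l:weights}
We have $|\widehat\gamma-\gamma|=O_p\{(nm)^{-1/2}\}$ and $|\widehat\lambda_0(t)-\lambda_0(t)|+\|\widehat\lambda_0-\lambda_0\|=O_p\{(nm)^{-1/3}\}$.
\end{lemma}

\begin{proof}
The gradient $\nabla\mathcal L_n(\gamma)$ is $(nm)^{-1}$ times a sum of counting process martingale integrals with bounded integrands. Its second moment is thus $O\{(nm)^{-1}\}$. Put $\Sigma_n(t)=n^{-2}\sum_{i,l}R_iR_l(g_i-g_l)(g_i-g_l)^\trans$. On the ball of radius $K$, the negative Hessian of $\mathcal L_n$ is at least a positive constant times $(nm)^{-1}\sum_i\int\Sigma_n\,dN_i$. This matrix differs from its compensator by $O_p\{(nm)^{-1/2}\}$. The compensator is at least a constant times $\Pn\ind(C=1)\int\Sigma_n\,dt$, and
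\[
\int\Sigma_n\,dt=2\int P(C\ge t)^2\,\var\{g(t)\mid C\ge t\}\,dt+O_p(n^{-1/2}).
\]
So, with probability tending to one, $\mathcal L_n$ is strongly concave on the ball with a fixed constant. On that event $|\widehat\gamma-\gamma|\lesssim|\nabla\mathcal L_n(\gamma)|$.

Next, condition on the follow-up times and suppose that at least $n/(2K)$ subjects complete. This event has probability tending to one. With $\gamma$ in place of $\widehat\gamma$, the untruncated estimate on a bin $I$ has mean $|I|^{-1}\int_I\lambda_0$ and variance $O\{(nm|I|)^{-1}\}$. Its mean squared error is therefore $O\{(nm)^{-2/3}\}$ at each point. Using $\widehat\gamma$ multiplies the estimate by $1+O(|\widehat\gamma-\gamma|)$, and truncation does not increase the error.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{t:upper}}

Throughout this subsection, $U$, $V$, $\Xi$, $D_\theta$, $M$ and $\theta_0$ refer to $Z^*$. By Lemma \ref{l:closure}, \eqref{s:mom} and \eqref{eq:nondeg} remain valid up to constants. Since $r\to0$ uniformly in $m$, we may assume that $2\delta\le\eta\le1/(2J)$.

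Put $\Delta=\delta^{1/2-L}$. The three terms of \eqref{eq:rate} give
\begin{equation}\label{s:balance}
\frac1n\le r^2,\qquad\frac{\Delta^2}{nm}\le r^2,\qquad\frac{J^{2L}\Delta^2}{nm^2}\lesssim r^2 .
\end{equation}
Because $s\ge\max(4,L)$, we have $J\lesssim\delta^{-1/8}$ and $J^L\lesssim\delta^{-1/2}$. Therefore
\begin{equation}\label{s:scales}
J^4r\lesssim1,\qquad J^{2L}\lesssim n,\qquad J^{2L}+J^L\delta^{1-L}\lesssim\Delta .
\end{equation}
For $A\ge1$, let $\mathcal E=\{|\widehat\gamma-\gamma|\le A(nm)^{-1/2}\}$. By Lemma \ref{l:weights}, this event has probability close to one when $A$ and $n$ are large.

The next two lemmas control the sampling error in \eqref{eq:ee}. The third controls the population version of that equation.

\begin{lemma}\label{l:pair}
Let $k$ be a bounded function on $\mathbb I^2$ that is random only through $C$ and vanishes when a time argument exceeds $C$. Put $k_1(x)=\int k(x,y)\bZ(y)\,dy$ and $k_2(y)=\int k(x,y)\bZ(x)\,dx$. Suppose that, for some $c>0$,
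\begin{equation}\label{s:size}
\begin{gathered}
E\{Q(k)^2\}\le c^2,\qquad E(\Xi^4\|k\|^2)\le c^2J^{2L}\Delta^2,\\
E\{\Xi^2(\|k_1\|^2+\|k_2\|^2)\}+\{E(\Xi^2\|k\|_{L^1})\}^2\le c^2\Delta^2 .
\end{gathered}
\end{equation}
Then $\big\|\ind_{\mathcal E}\{\Pn\widehat Q(k)-EQ(k)\}\big\|_2\lesssim Acr$.
\end{lemma}

\begin{proof}
Let $\widetilde Q$ be $\widehat Q$ with the true weights $w_j=m^{-1}\exp\{-\gamma^\trans g(t_j)\}$. By Assumption \ref{a:ident}(i),
\[
\mathcal M(t)=\sum_{t_j\le t}w_jY_j-\int_0^tRZ^*\,du
\]
is a $\mathcal G_t$-martingale, and $d\langle\mathcal M\rangle\lesssim m^{-1}\Xi^2\,dt$. Since same-visit products are omitted,
\[
\widetilde Q(k)=Q(k)+\int_0^1(k_1+k_2)\,d\mathcal M+\int_0^1\!\int_{[0,t)}\{k(t,u)+k(u,t)\}\,d\mathcal M(u)\,d\mathcal M(t).
\]
Here $k$, $k_1$, $k_2$ and $\Xi$ are $\mathcal G_0$-measurable, and the inner integral is predictable. The last two terms therefore have mean zero. Apply the martingale isometry given $\mathcal G_0$, once to the first of them and twice to the second. This gives
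\[
E\widetilde Q(k)^2\lesssim c^2(1+\Delta^2/m+J^{2L}\Delta^2/m^2).
\]
By \eqref{s:balance}, $\|\Pn\widetilde Q(k)-EQ(k)\|_2\lesssim cr$.

Let $Q^+$ be $\widetilde Q(k)$ computed from $|k|$, $|X_l|$ and $|Y_j|$. Because $g$, $\gamma$ and $\widehat\gamma$ are bounded, $|\widehat Q(k)-\widetilde Q(k)|\lesssim|\widehat\gamma-\gamma|Q^+$. For predictable $H\ge0$ and $p=1,2$, compensation and $m\ge1$ give
\[
E\Big[\Big\{\sum_jH(t_j)w_j|Y_j|\Big\}^p\,\Big|\,\mathcal G_0\Big]\lesssim\Xi^p\int_0^1E\{H(t)^p\mid\mathcal G_0\}\,dt .
\]
Applying this twice yields $EQ^+\lesssim E(\Xi^2\|k\|_{L^1})$ and $E(Q^+)^2\lesssim E(\Xi^4\|k\|^2)$. Hence
\[
E(\Pn Q^+)^2\lesssim c^2\Delta^2(1+J^{2L}/n)\lesssim c^2\Delta^2
\]
by \eqref{s:scales}. On $\mathcal E$, estimating $\gamma$ thus adds an error with $L^2(P)$ norm $\lesssim Ac\Delta(nm)^{-1/2}\le Acr$.
\end{proof}

The knots divide $T$ into squares and half squares of side $1/J$, which we call cells. On each cell, a spline is a polynomial of bounded degree. Scaling and the equivalence of norms give, for every cell $\mathcal C$ and $i,l\le L$,
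\begin{equation}\label{s:inverse}
\sup_{\mathcal C}|\partial_t^i\partial_u^l\kappa|\lesssim J^{i+l}\sup_{\mathcal C}|\kappa|,\qquad\sup_{\mathcal C}|\kappa|\lesssim J\|\kappa\|_{L^2(\mathcal C)} .
\end{equation}
The same bounds hold for $a$ on each knot interval, with $J^{1/2}$ in the second one. In particular, the supremum norm satisfies $\|\theta\|_\infty\lesssim J\|\theta\|$ on $\mathcal S_J$.

\begin{lemma}\label{l:kernels}
For $\phi,\theta\in\mathcal S_J$, the function $k_\phi$ satisfies \eqref{s:size} with $c\lesssim\|\phi\|$, and $k_{\phi,\theta}$ satisfies it with $c\lesssim\|\phi\|\,\|\theta\|_\infty$.
\end{lemma}

\begin{proof}
Let $\|\phi\|=\|\theta\|_\infty=1$. A derivative of a spline, or of a cutoff at scale $\eta$, costs a factor of order $J$. So \eqref{s:inverse} and \eqref{s:mom} give, for $0\le i\le L$,
\begin{equation}\label{s:instr}
\int\|\partial_t^i\ell_\phi^\eta(t,\cdot)\|^2\,dt\lesssim J^{2L+2i},\qquad\int\|\partial_t^iD_\phi^\eta(t)\|_8^2\,dt\lesssim J^{2i}.
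\end{equation}
The function $\ell_\theta^\delta(t,\cdot)$ is $O(\delta^{-L})$ on two intervals of length $\delta$ and is $O(J^L)$ elsewhere. Hence, for every $t$,
\begin{equation}\label{s:regr}
\|\ell_\theta^\delta(t,\cdot)\|\lesssim\Delta,\qquad\|\ell_\theta^\delta(t,\cdot)\|_{L^1}\lesssim J^L+\delta^{1-L},\qquad\|D_\theta^\delta(t)\|_8\lesssim1 .
\end{equation}

First let $k=k_{\phi,\theta}$. Then $k_1=\int\chi\ell_\phi^\eta D_\theta^\delta\,dt$ and $k_2=\int\chi D_\phi^\eta\ell_\theta^\delta\,dt$. By the Minkowski and H\"older inequalities, \eqref{s:instr} and \eqref{s:regr},
\begin{gather*}
E\{Q(k)^2\}\lesssim1,\qquad E(\Xi^2\|k_1\|^2)\lesssim J^{2L},\qquad E(\Xi^2\|k_2\|^2)\lesssim\Delta^2,\\
\|k\|\lesssim J^L\Delta,\qquad\|k\|_{L^1}\lesssim J^L(J^L+\delta^{1-L}).
\end{gather*}
With \eqref{s:scales}, this proves \eqref{s:size}.

Now let $k=k_\phi$. For $i\ge1$, we have $|\chi^{(i)}(t)|\lesssim\delta^{-i}\ind(t<C<t+\delta)$. Only times $t\le1-\eta$ contribute, so \eqref{s:window} applies. Note that $k_2=(-1)^L\partial_t^L(\chi D_\phi^\eta)$. Leibniz's rule, \eqref{s:instr} and \eqref{s:scales} give
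\begin{align*}
E(\Xi^4\|k\|^2)&\lesssim J^{4L}+\sum_{i=1}^L\delta^{1-2i}J^{4L-2i}\lesssim J^{2L}\Delta^2,\\
E(\Xi^2\|k_2\|^2)&\lesssim J^{2L}+\sum_{i=1}^L\delta^{1-2i}J^{2L-2i}\lesssim\Delta^2,\\
E(\Xi^2\|k\|_{L^1})&\lesssim J^{2L}+\sum_{i=1}^L\delta^{1-i}J^{2L-i}\lesssim\Delta .
\end{align*}
Also $k_1=-\int\partial_t(\chi\ell_\phi^\eta)\,U\,dt$. Since $\int|\chi'|\le1$ and $\ell^\eta_\phi(0,\cdot)=0$,
\[
\|k_1\|\le2\,\Xi\int\|\partial_t\ell_\phi^\eta(t,\cdot)\|\,dt\lesssim\Xi J^{L+1}\lesssim\Xi\Delta .
\]
Finally, $\chi(t)=\int_0^\delta\rho_\delta'(x)\ind(t\le C-x)\,dx$. So, with integrals over empty ranges taken as zero,
\begin{equation}\label{s:average}
\int_0^1\chi D_\phi^\eta\,dU=\int_0^\delta\rho_\delta'(x)\Big(\int_0^{C-x}D_\phi^\eta\,dU\Big)dx .
\end{equation}
Thus $|Q(k)|\le\sup_v|\int_0^vD_\phi^\eta\,dU|$. This has a bounded second moment, by \eqref{eq:dyn}, Doob's inequality and \eqref{s:instr}.
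\end{proof}

Put $B(\phi,\theta)=EQ(k_{\phi,\theta})$. Splines and tensor product splines of order at least $s$, with mesh $1/J$, approximate a function with bounded $C^s$ norm uniformly to within $O(J^{-s})$ \citep[Chapters 6 and 12]{schumaker2007}. So there is $\theta_J\in\mathcal S_J$ with $\|\theta_J-\theta_0\|_\infty\lesssim r$.

\begin{lemma}\label{l:pop}
If $\varepsilon$ is small enough and $n$ is large enough, then for all $\phi,\theta\in\mathcal S_J$,
\[
B(\theta,\theta)\gtrsim\|\theta\|^2,\qquad|EQ(k_\phi)-B(\phi,\theta_J)|\lesssim r\|\phi\| .
\]
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $\varepsilon$. Let $h\le1/(2J)$. We have
\begin{align*}
D_\theta(t)-D_\theta^h(t)={}&\{1-\omega_h(t)\}a(t)^\trans V(0)+\omega_h(t)a(t)^\trans\int\rho_h'(u)\{V(0)-V(u)\}\,du\\
&+\int_0^t\kappa(t,u)\{1-\omega_h(t)\rho_h(u)\rho_h(t-u)\}\,dU(u).
\end{align*}
The cutoffs differ from one on a fraction $O(Jh)$ of each cell and of each knot interval. By \eqref{s:mom} and \eqref{s:inverse},
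\[
E\int(D_\theta-D_\theta^h)^2\,dt\lesssim Jh\|\theta\|^2,\qquad E\int D_\theta^2\,dt\lesssim\|\theta\|^2 .
\]
Taking $h=\eta$ and $h=\delta\le\eta$ shows that $B(\theta,\theta)$ is within $O(\varepsilon^{1/2})\|\theta\|^2$ of $E\int\chi D_\theta^2\,dt$. For $t\le1-\delta$ we have $\chi(t)\ge\ind(C=1)$. Applying \eqref{eq:nondeg} at each such $t$, and then \eqref{s:inverse}, gives
\[
E\int\chi D_\theta^2\,dt\gtrsim\{1-O(J\delta)\}\|\theta\|^2 .
\]
The first claim follows.

For the second claim, \eqref{eq:dyn} and \eqref{eq:Q} give
\[
EQ(k_\phi)-B(\phi,\theta_J)=E\int\chi D_\phi^\eta(D_{\theta_0}-D_{\theta_J}^\delta)\,dt+E\int\chi D_\phi^\eta\,dM .
\]
Where $D_\phi^\eta\ne0$ we have $\omega_\delta=1$. Since $\theta_J$ is bounded, the decomposition above gives $\|D_{\theta_0}(t)-D^\delta_{\theta_J}(t)\|_2\lesssim r+\delta^{1/2}$ at these times. The first term is thus $O(r\|\phi\|)$.

The second term is the selection bias. Let $G(v)=\int_0^vD_\phi^\eta\,dM$, with $G(v)=0$ for $v<0$. This is a square integrable $\mathcal F_v$-martingale. As in \eqref{s:average}, the second term equals $\int_0^\delta\rho_\delta'(x)EG(C-x)\,dx$. Because $f(v)$ is $\mathcal F_v$-measurable, $E\{f(v)G(v)\}=E\{f(v)G(1)\}$. Hence
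\[
EG(C)=\int_0^1E\{f(v)G(v)\}\,dv+E\Big[\Big\{1-\int_0^1f(v)\,dv\Big\}G(1)\Big]=EG(1)=0 .
\]
For $0\le x\le\delta$ we have $G(1-x)=G(1)$. Therefore
\begin{align*}
|EG(C-x)|&\le\int_0^1\|f(v)\|_2\,\|G(v)-G(v-x)\|_2\,dv\\
&\lesssim\Big[\int_0^1\int_{(v-x)\vee0}^vE\{D_\phi^\eta(t)^2\}\,dt\,dv\Big]^{1/2}\lesssim\delta^{1/2}\|\phi\|=r\|\phi\| .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
\emph{Step 1: the dynamics.} Choose an orthonormal basis of $\mathcal S_J$, which has $O(J^2)$ elements. Regard $B$ and $\widehat B(\phi,\theta)=\Pn\widehat Q(k_{\phi,\theta})$ as matrices with rows indexed by $\phi$. Regard $e(\phi)=\Pn\widehat Q(k_\phi)-\widehat B(\phi,\theta_J)$ as a vector. Lemmas \ref{l:pair}--\ref{l:pop} give, for every deterministic $\phi\in\mathcal S_J$,
\begin{equation}\label{s:e}
\|\ind_{\mathcal E}\,e(\phi)\|_2\lesssim Ar\|\phi\| .
\end{equation}
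They also show that each entry of $\ind_{\mathcal E}(\widehat B-B)$ has $L^2(P)$ norm $\lesssim AJr$, and that $\|B^{-1}\|_{\rm op}\lesssim1$. Summing squares over the basis gives $|e|=O_p(Jr)$ and $\|\widehat B-B\|_{\rm op}=O_p(J^3r)=o_p(1)$. So, with probability tending to one, $\widehat B$ has a bounded inverse and
\[
\widehat\theta-\theta_J=\widehat B^{-1}e=B^{-1}e-B^{-1}(\widehat B-B)\widehat B^{-1}e .
\]
The last term is $O_p(J^4r^2)=O_p(r)$ by \eqref{s:scales}. Thus
\begin{equation}\label{s:lin}
\|\widehat\theta-\theta_0\|=O_p(Jr),\qquad\|\widehat\theta-\theta_0-B^{-1}e\|=O_p(r).
\end{equation}

\emph{Step 2: the initial values.} Each entry of $\ind(C>\delta)\widehat VX^\trans$ has the form $\widehat Q(k)$ with $\|k\|\lesssim\Delta$. The corresponding $Q(k)$ is an entry of $\ind(C>\delta)(\int\rho_\delta'V)X^\trans$, and is bounded by $\Xi^2$. So \eqref{s:size} holds with $c\lesssim1$. By \eqref{s:mom} and \eqref{s:window}, the mean of the latter matrix is $E\{V(0)X^\trans\}+O(\delta^{1/2})$. Also $\Pn(XX^\trans)-E(XX^\trans)=O_p(n^{-1/2})$. Lemma \ref{l:pair} now gives $\widehat\Pi-\Pi=O_p(r)$.

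\emph{Step 3: the Volterra equation.} Let $\mathcal K$ and $\widehat{\mathcal K}$ be the Volterra operators on $L^2$ with kernels $\kappa_0$ and $\widehat\kappa$. Since $\kappa_0$ is bounded, the Neumann series gives $\|(I-\mathcal K)^{-1}\|_{\rm op}\lesssim1$, and so $\|q\|\lesssim1$. Also $\|\widehat{\mathcal K}-\mathcal K\|_{\rm op}\le\|\widehat\theta-\theta_0\|$. Subtracting the equations for $\widehat q$ and $q$ gives
\[
(I-\mathcal K)(\widehat q-q)=\Pi^\trans(\widehat a-a_0)+(\widehat{\mathcal K}-\mathcal K)q+(\widehat\Pi-\Pi)^\trans\widehat a+(\widehat{\mathcal K}-\mathcal K)(\widehat q-q).
\]
This first shows that $\|\widehat q-q\|=O_p(Jr)$. The last two terms are then $O_p(r+J^2r^2)=O_p(r)$ in $L^2$. The first two terms are a bounded deterministic linear function of $\widehat\theta-\theta_0$. The value at $t$ of an $L$-fold integral is a bounded functional on $L^2$. By \eqref{s:lin} and Step 2, there are therefore deterministic $\phi_{j,t}\in\mathcal S_J$, with $\|\phi_{j,t}\|\lesssim1$, such that
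\[
\sup_t|\widehat\beta_j^*(t)-\beta_j^*(t)-e(\phi_{j,t})|=O_p(r).
\]
By \eqref{s:e} and Fubini's theorem, $\widehat\beta^*-\beta^*$ is $O_p(r)$ at each point and in $L^2$. Finally,
\[
|\widehat\beta-\beta|\le K\big(|\widehat\beta^*-\beta^*|+|\beta|\,|\widehat\lambda_0-\lambda_0|\big).
\]
Since $\beta$ is bounded and $(nm)^{-1/3}\le r$, Lemma \ref{l:weights} completes the proof.
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{t:lower}}

For each term of \eqref{eq:rate}, we construct two models $P_\sigma\in\mathcal P_m$, $\sigma=\pm1$. Their coefficients $\beta_j$ differ by at least a constant times a small number $\vartheta$, both at $t_0$ and in $L^2$. Let $\mathsf h^2=\int(dP_+^{1/2}-dP_-^{1/2})^2$, computed for the data of one subject. If $n\mathsf h^2\le1/4$, the total variation distance between the two samples is at most $1/2$. By Le Cam's two-point argument \citep[Chapter 2]{tsybakov2009}, every estimator then errs by at least half the separation, with probability at least $1/4$, under one of the two models. This suffices, because $r$ is at most three times its largest term. Constants may now depend on $t_0$ and on the law of $X$, but not on $K$.

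\medskip\noindent\emph{Step 1: the trajectories.} Put $\delta=\vartheta^2$ and $J=\vartheta^{-1/s}$. Fix a nonzero $C^\infty$ function $\psi_0\ge0$ with compact support in $(0,t_0/4)$, and let $\psi(t)=\psi_0(t-t_0/2)$. Define
\[
\Phi(t)=c_JJ^{-L}\psi_0(t)\cos(Jt),\qquad\varphi=\Phi^{(L)},
\]
with $c_J>0$ chosen so that $\|\varphi\|=1$. For small $\vartheta$ we have $c_J\asymp1$, $\|\Phi\|\lesssim J^{-L}$ and $\|\varphi\|_{C^s}\lesssim J^s$. Put $\xi=\int\varphi\,dU$ and $\zeta=\xi-X_j$.

Under $P_\sigma$, the vector $V(0)$, the errors and the visit process before $C$ are generated as under $P_0$, and
\begin{equation}\label{s:alt}
dU(t)=\sigma\vartheta\,\psi(t)\,\zeta\,dt+dW(t),
\end{equation}
where $W$ is a Brownian motion independent of $V(0)$. This is \eqref{eq:dyn} with $\kappa_0(t,u)=\sigma\vartheta\psi(t)\varphi(u)$, and with $a_0$ equal to $-\sigma\vartheta\psi$ in coordinate $j$ and zero elsewhere. Both are bounded in $C^s$, since $\vartheta J^s=1$. The variable $\xi=\int\varphi\,dW$ is standard normal. So $b$ is Gaussian and independent of $X$, and
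\[
\beta_j(t)=-\sigma\vartheta\int_0^t\frac{(t-u)^{L-1}}{(L-1)!}\,\psi(u)\,du .
\]
The two coefficients differ by at least a constant times $\vartheta$ on $[3t_0/4,1]$.

\medskip\noindent\emph{Step 2: dropout.} At time $t_0/4$, a subject is retained with probability $p_0=\exp\{-(\xi-2X_j)^2/2\}$. Otherwise $C$ is uniform on $(t_0/4,t_0/2)$. Since
\begin{equation}\label{s:stage1}
e^{-\xi^2/2}p_0=e^{-X_j^2}e^{-\zeta^2},
\end{equation}
$\zeta$ is symmetric about zero among retained subjects, although its mean given $X$ in the cohort is $-X_j$.

Let $u_l=t_0/2+(l-1)\delta$, $I_l=(u_l,u_{l+1}]$ and
\[
A_l=\vartheta\zeta\int_{I_l}\psi\,dU,\qquad p_l=\min(1,e^{-2\sigma A_l}).
\]
For $l=1,\dots,\lceil t_0/(4\delta)\rceil$, a retained subject who has not yet been flagged is flagged at the end of $I_l$ with probability $1-p_l$. In that case $C$ is uniform on $I_{l+1}$. Retained subjects who are never flagged have $C=1$. This rule keeps the common part of the two laws on each block, as in a maximal coupling \citep{lindvall1992}.

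The resulting density $f$ is adapted to the natural filtration. It is at most $4/t_0$ on $(t_0/4,t_0/2)$ and at most $2|A_l|/\delta$ on $I_{l+1}$. For each fixed $p$, $\|A_l\|_p\lesssim\vartheta\delta^{1/2}=\delta$. So $E\{f(t)^2\}\lesssim1$.

Also $E(|A_l|\mid X,\xi)\lesssim\delta(1+\zeta^2)$. As $p_l\ge e^{-2|A_l|}$, Jensen's inequality gives
\[
P_\sigma(C=1\mid X,\xi)\ge p_0\exp\{-O(1+\zeta^2)\}.
\]
Since $X$ is bounded, $P_\sigma(C=1\mid X)\gtrsim1$. For $a\in\mathbb R^{d+L}$ and $v\in L^2$, the variable $a^\trans V(0)+\int v\,dU$ differs from $a^\trans V(0)+\int v\,dW$ by $O(\vartheta\|v\|)$ in $L^2(P)$. Its second moment is therefore $\gtrsim|a|^2+\|v\|^2$ for small $\vartheta$. Applying \eqref{eq:smallball} given $X$ proves \eqref{eq:nondeg}.

On $[0,t_0/4]$ both models agree with $P_0$, so Assumption \ref{a:int} holds. Thus $P_\pm\in\mathcal P_m$ for all sufficiently large $K$.

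\medskip\noindent\emph{Step 3: reduction to one hidden sign.} Under $P_0$, $\mathrm{cov}\{Z(t),\xi\}=\Phi(t)$. Hence $Z^\circ=Z-\xi\Phi$ is independent of $(X,\xi)$. Note that $Z^\circ=Z$ after time $t_0/4$. Given the past, the law of the increments on $I_l$ under \eqref{s:alt} has the Cameron--Martin density
\[
\Lambda_l=\exp(\sigma A_l-b_l),\qquad b_l=\frac12\vartheta^2\zeta^2\int_{I_l}\psi^2,
\]
with respect to their law under $P_0$. The product $p_l\Lambda_l=\exp(-|A_l|-b_l)$ does not depend on $\sigma$, and it depends on $\zeta$ only through $|\zeta|$. Completers therefore have the same sub-probability law under $P_+$ and $P_-$. The same holds for the data of subjects who leave before $t_0/2$. Only flagged subjects contribute to $\mathsf h^2$.

Consider the subjects flagged at block $l$. Let $S=\mathrm{sign}(\zeta)$, and for $t\in I_l\cup I_{l+1}$ put
\[
U^\dagger(t)=\sigma S\{U(t)-U(u_l)\}.
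\]
Under $P_0$, this is a Brownian motion independent of the past. Let $\mathcal T=(X,|\zeta|,Z^\circ|_{[0,u_l]},U^\dagger)$. Take as dominating measure the $P_0$-law of $(X,Z^\circ|_{[0,u_l]},U^\dagger)$ times Lebesgue measure in $\zeta$. By \eqref{s:stage1}, the sub-probability density of these subjects is
\[
(2\pi)^{-1/2}e^{-X_j^2}e^{-\zeta^2}\Big(\prod_{i=1}^{l-1}p_i\Lambda_i\Big)(1-p_l)\Lambda_l\Lambda_{l+1}.
\]
For $i=l,l+1$ we have $\sigma A_i=\vartheta|\zeta|\int_{I_i}\psi\,dU^\dagger$. So this density is a function of $\mathcal T$ alone, and it is the same function for both $\sigma$. It follows that $(l,\mathcal T)$ has the same law under $P_+$ and $P_-$, and that $S$ is a fair sign independent of it. Given $l$, the follow-up time and the visit times are independent of $(\mathcal T,S)$, with a law that does not depend on $\sigma$.

Reveal $\mathcal T$ to the statistician, which can only increase $\mathsf h^2$. Let $Z^\dagger$ be the $(L-1)$-fold integral of $U^\dagger$ from $u_l$, set to zero before $u_l$. For $t\le C$,
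\[
Z(t)=\{\text{a function of }t\text{ and }\mathcal T\}+S|\zeta|\Phi(t)+\sigma SZ^\dagger(t),
\]
and the last two terms have disjoint supports. Let $x$ be the vector of values of $|\zeta|\Phi$ at the visits before $t_0/4$. Let $y$ be the vector of values of $Z^\dagger$ at the visits after $u_l$. Write $\mu_\pm$ and $\nu_\pm$ for the normal densities with identity covariance and means $\pm x$ and $\pm y$. After the known function is subtracted, the outcomes at these visits have density
\[
F_\sigma=\tfrac12(\mu_+\otimes\nu_\sigma+\mu_-\otimes\nu_{-\sigma}).
\]
The remaining outcomes are independent noise.

\medskip\noindent\emph{Step 4: the Hellinger distance.} We have $F_+\pm F_-=\frac12(\mu_+\pm\mu_-)\otimes(\nu_+\pm\nu_-)$. Also
\[
\int\frac{(\mu_+-\mu_-)^2}{\mu_++\mu_-}\le2\int(\mu_+^{1/2}-\mu_-^{1/2})^2=4(1-e^{-|x|^2/2})\le2|x|^2,
\]
and likewise for $\nu_\pm$. Therefore
\[
\int(F_+^{1/2}-F_-^{1/2})^2\le\int\frac{(F_+-F_-)^2}{F_++F_-}\le2|x|^2|y|^2 .
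\]
The visits in the two ranges form independent Poisson processes of rate $m$. Averaging over them bounds the mean of $|x|^2|y|^2$ by
\[
m^2\zeta^2\|\Phi\|^2\int_{I_l\cup I_{l+1}}(Z^\dagger)^2\,dt\lesssim m^2\zeta^2J^{-2L}\delta^{2L-1}\sup|U^\dagger|^2 .
\]
Given the trajectory, the probability of being flagged at $l$ is at most $2|A_l|$. Under $P_\sigma$, $\|\sup|U^\dagger|\|_p\lesssim\delta^{1/2}$ for each fixed $p$. So H\"older's inequality gives $E(\zeta^2\sup|U^\dagger|^2|A_l|)\lesssim\delta^2$. Summing over the $O(1/\delta)$ blocks yields
\[
\mathsf h^2\lesssim m^2J^{-2L}\delta^{2L}=m^2\vartheta^{2L(2s+1)/s}.
\]
Taking $\vartheta=c_0(nm^2)^{-s/\{2L(2s+1)\}}$ with $c_0$ small gives $n\mathsf h^2\le1/4$. This proves the bound for the first term of \eqref{eq:rate}.

\medskip\noindent\emph{Step 5: the other two terms.} Repeat the construction with $\zeta=X_j$ and $p_0=1$. The coefficients are unchanged, and $b$ now has its law under $P_0$ in both models. The checks in Step 2 apply as before. In Step 3, take $\mathcal T=(X,Z|_{[0,u_l]},U^\dagger)$, whose law among flagged subjects again does not depend on $\sigma$. The sign $S$ is now known, so the two conditional densities are $\nu_+$ and $\nu_-$. Their squared Hellinger distance is at most $|y|^2$. The calculation in Step 4 gives $\mathsf h^2\lesssim m\delta^{2L}=m\vartheta^{4L}$, so we may take $\vartheta=c_0(nm)^{-1/(4L)}$.

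Finally, keep $\zeta=X_j$ and remove all dropout. These models also lie in $\mathcal P_m$. Even if the whole trajectory is revealed, the Cameron--Martin formula gives $\mathsf h^2\le\vartheta^2\|\psi\|^2E(X_j^2)$. So we may take $\vartheta=c_0n^{-1/2}$. \qed

\end{document}
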